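# Label Privacy via Randomized Sketching: A Sharp Query Law for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many predictions can be released from one Gaussian-sketched kernel ridge regression fit when the only randomness is the secret sketch with the random intercept of [Ma24]. We take the Sobolev kernel of integer order $s$ on $[0,1]$, public well-spread covariates, private labels, and $q$ queries fixed in advance. The optimal privacy parameter $\epsilon$ grows first like $\sqrt q$, then like $q^{s-1/4}$, and then saturates. The middle phase is superlinear for $s\ge2$. Our upper and lower bounds match up to constants for $\epsilon\le1$ and $e^{-cm}\le\delta\le\epsilon^2/64$, provided the sketch dimension $m$ is small relative to the resolution of the design. For fixed $\epsilon$ and $\delta=n^{-2}$, the smallest sketch with optimal in-sample risk supports $n^{4s/((2s+1)(4s-1))}$ queries, up to a logarithmic factor. In the corresponding parameter range, we also find the exact risk exponent for releasing the whole fit, for bounded kernels with polynomial eigenvalue decay.

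Section 1 describes the estimator and earlier work. Sections 2 and 3 treat utility and privacy, and Section 4 discusses limitations. Proofs are in Section 5 and the appendix.

## 1 Methodology and Related Work

### 1.1 Notations

Let $P_n$ be the empirical measure of the covariates $x_1,\dots,x_n\in\mathcal X$. Let $V$ be $\mathbb R^n$ with inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and norm $\|\cdot\|$. Adjoints, Frobenius norms $\|\cdot\|_F$, Lebesgue measure and standard Gaussian vectors on $V$ refer to this inner product. On $\mathbb R^m$ we use the Euclidean norm, and for operators $\|\cdot\|$ is the operator norm. A function is identified with its vector of values at the covariates when needed. We write $d_i=ne_i$, so that $\langle d_i,g\rangle=g(x_i)$.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$ and $C_0$ from Section 2.1. "With high probability" means with probability at least $1-Ce^{-cm}$.

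### 1.2 Kernel Ridge Regression

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and put $k_x=(k(x,x_i))_{i\le n}\in V$. For $t\in V$, define
$$(Kt)(x)=\langle k_x,t\rangle .$$
Then $\|Kt\|_{\mathcal H}^2=\langle t,Kt\rangle$ and $Kd_i=k_{x_i}$. As an operator on $V$, $K$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\varphi_j$.

Given labels $y\in[-1,1]^n$ and $0<\lambda\le1$, kernel ridge regression minimizes $\|f-y\|^2+\lambda\|f\|_{\mathcal H}^2$. For $f=K\beta$, this amounts to minimizing
$$\tfrac12\langle\beta,H\beta\rangle-\langle h,\beta\rangle,\qquad H=K(K+\lambda),\quad h=Ky. \tag{1}$$

### 1.3 Randomized Sketching

We study the sketch with an intercept from [Ma24, Section 3.3], for the squared loss. The intercept coefficient is 1 there. We allow any $\tau>0$, since its value turns out to matter.

> **Algorithm 1: Sketched Kernel Ridge Prediction**
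>
> **Data:** Covariates $x_1,\dots,x_n$; labels $y$; a query set $Q\subseteq\mathcal X$, fixed in advance.
>
> **Parameters:** Sketching dimension $m$; regularization $\lambda$; intercept $\tau$.
>
> Draw a secret $S\in\mathbb R^{n\times(m+1)}$ with independent $\mathcal N(0,1/m)$ entries.
>
> Put $f_\alpha=n^{-1/2}\sum_i(S\alpha)_ik(\cdot,x_i)$.
>
> Let $\hat f$ minimize $\|f_\alpha-y\|^2+\lambda\|f_\alpha\|_{\mathcal H}^2$ subject to $\alpha_{m+1}=\tau$.
>
> **Result:** The predictions $(\hat f(x))_{x\in Q}$.

Write $\sqrt{nm}\,S=[Z,z]$. Its columns are independent standard Gaussian vectors in $V$. With $\sigma=\tau/\sqrt m$, the algorithm minimizes (1) over $\sigma z+\operatorname{col}(Z)$. Define
$$\Gamma=Z^*HZ,\qquad B=Z\Gamma^{-1}Z^*,\qquad \Pi=BH,\qquad D=H(I-\Pi).$$
Under our assumptions $\Gamma$ is almost surely invertible. For any $h\in V$, the minimizer is
$$\hat\beta(h)=Bh+\sigma(I-\Pi)z, \tag{2}$$
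and $\hat f=K\hat\beta(Ky)$.

### 1.4 Related Work

The closest work is [Ma24], which proposed this mechanism and stated a privacy bound for one prediction. It concerns convex losses, replacement of a whole record, and sketches comparable in size to a finite feature dimension. Its author presents it as a failed attempt, and we use none of its results. We work instead in the regime $m\ll n$ of [YPW17], who proved that sketched kernel ridge regression attains the optimal statistical rate.

Gaussian projections of a well-conditioned data matrix are private [Blo+12], and [Wei+23; Lev+25] give sharper analyses. These results do not protect our labels, which are not projected. [Hu+26] show that a Wishart projection can be private for one vector but is not private for a matrix. We quantify a related effect of shared randomness, for every number of queries. [Mac26] proves that Gaussian process posterior samples are private as functions.

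Private kernel methods with added noise include [HRW13; SZL16; LPA25]. Of these, [SZL16] also treats public covariates and a fixed query set. Private prediction was formalized in [DF18], and [Bar+25] reconstruct training data from queries to kernel machines. We know of no earlier matching bounds for the privacy of predictions from a sketched kernel machine.

Several of our tools are borrowed. The sketch estimates follow the head–tail argument of [HMT11], and the view of a sketch as an additional ridge appears in [Der+20]. Changing variables through the optimality condition is the method of [CMS11]. Our spline estimates use the equivalent kernel [Sil84] and a simple case of the zeros inequalities of [NWW05].

## 2 Utility

We state the assumptions in Section 2.1, the risk in Section 2.2, and its decomposition in Section 2.3.

### 2.1 Basic Assumptions

**Assumption 1 (Eigenvalue Decay).** *There are $p>1$, $C_0\ge1$ and $N\le n$ such that $k(x,x)\le C_0$ on $\mathcal X$, $\mu_j\le C_0j^{-p}$ for all $j$, and $\mu_j\ge j^{-p}/C_0$ for $j\le N$.*

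Throughout, $m_0\le m\le N/8$, where $m_0$ is a sufficiently large constant. The query law concerns the following special case.

**Assumption 2 (Sobolev Kernel and Spread Design).** *We have $\mathcal X=[0,1]$ and, for an integer $s\ge1$,*
$$\|f\|_{\mathcal H}^2=\sum_{j<s}f^{(j)}(0)^2+\int_0^1(f^{(s)})^2 .$$
*The covariates are distinct points of $(0,1)$. Every interval $I\subseteq[0,1]$ of length $|I|\ge\eta_0$ satisfies $|I|/C_0\le P_n(I)\le C_0|I|$.*

Equispaced designs have $\eta_0\asymp1/n$. Samples from a density bounded above and below allow $\eta_0\asymp(\log n)/n$, with probability tending to one. By Lemma 16, Assumption 2 implies Assumption 1 with $p=2s$, $N\asymp1/\eta_0$ and a larger $C_0$.

We use three derived parameters:
$$M=\min\{m,\lambda^{-1/p}\},\qquad R=\tau m^{-p},\qquad\gamma=(mM)^{-p}.$$
Here $M$ is the effective dimension, $R$ is the size of the error caused by the intercept, and $\gamma$ is the order of the $m$-th eigenvalue of $H$. Note that $\lambda\le M^{-p}$ and $\sigma=Rm^{p-1/2}$.

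### 2.2 Main Result

Let $\mathcal R$ be the supremum of $\mathbb E\|\hat f-f^*\|^2$ over independent labels in $[-1,1]$ with means $f^*(x_i)$, where $\|f^*\|_{\mathcal H}\le1$.

**Theorem 3 (Utility).** *Under Assumption 1,*
$$\mathcal R\asymp M^{-p}+\frac Mn+R^2 .$$

Thus the usual non-private rate $n^{-p/(p+1)}$ is attained exactly when $M\asymp n^{1/(p+1)}$ and $R\lesssim M^{-p/2}$.

### 2.3 Error Analysis

Put $W=KBK$ and $\xi=y-f^*$. By (2) and independence,
$$\mathbb E\|\hat f-f^*\|^2=\underbrace{\mathbb E\|(I-W)f^*\|^2}_{\mathbf A}+\underbrace{\mathbb E\|W\xi\|^2}_{\mathbf B}+\underbrace{\sigma^2\,\mathbb E\|K(I-\Pi)\|_F^2}_{\mathbf C}. \tag{3}$$
These are the bias, the label variance and the intercept variance. Their worst-case orders are the three terms of Theorem 3.

## 3 Privacy

Section 3.1 states the results and Section 3.2 explains them informally. Section 3.3 gives the main steps of the proof, and Section 3.4 compares the results with [Ma24].

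### 3.1 Main Results

**Definition 4 (Label Differential Privacy).** *Two random elements are $(\epsilon,\delta)$-close if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A query set $Q$ is $(\epsilon,\delta)$-private if the outputs of Algorithm 1 are $(\epsilon,\delta)$-close whenever $y,y'\in[-1,1]^n$ differ in one entry.*

We call the parameters *admissible* if $m_0\le m\le N/8$ and, for a sufficiently small constant $c_*$,
$$0<\epsilon\le1,\qquad e^{-c_*m}\le\delta\le\epsilon^2/64 .$$

Privacy reduces to a deterministic extremal problem. Define
$$F_i(t)=\big(\|t\|^2+\gamma^{-2}\|k_{x_i}-Ht\|^2\big)^{1/2},\qquad \Psi_i(Q)=\min\{F_i(t):Kt=0\text{ on }Q\}.$$

**Theorem 5 (Privacy of a Query Set).** *Suppose Assumption 1 holds and the parameters are admissible.*

1. *If $\epsilon\ge C\,\dfrac{\max_i\Psi_i(Q)}{n\sigma}\sqrt{\log(1/\delta)}$, then $Q$ is $(\epsilon,\delta)$-private.*
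2. *If $Q$ is $(\epsilon,\delta)$-private and $x_i\in Q$, then $\epsilon\ge c\,\dfrac{\Psi_i(Q)}{n\sigma}\sqrt{\log(1/\delta)}$.*

Our main theorem solves this extremal problem over all sets of $q$ queries. Let $\omega=m/M$ and $L=\min\{M,\max\{1,\sqrt{q/\omega}\}\}$. Define
$$G(q)=\sqrt{\min\{q,\omega\}}\;L^{2s-1/2}=\begin{cases}\sqrt q,&1\le q\le\omega,\\ \sqrt\omega\,(q/\omega)^{s-1/4},&\omega\le q\le mM,\\ \sqrt\omega\,M^{2s-1/2},&q\ge mM.\end{cases}$$

**Theorem 6 (Query Law).** *Suppose Assumption 2 holds, the parameters are admissible, and $mL\eta_0\le c$. Put*
$$\epsilon_q=\frac{M}{nR}\,G(q)\sqrt{\log(1/\delta)} .$$
*If $\epsilon\ge C\epsilon_q$, then every set of at most $q$ queries is $(\epsilon,\delta)$-private. If $\epsilon<c\,\epsilon_q$, then some such set is not.*

The violating set consists of one covariate and, for $q\ge4s$, an equispaced grid around it.

**Corollary 7 (Query Budget).** *Suppose Assumption 2 holds with $\eta_0=O((\log n)/n)$. Fix $\epsilon\in(0,1]$, $a\in[\frac1{2s+1},1)$ and a sufficiently large constant $A$. Let $m=\lceil n^a\rceil$ and $\delta=n^{-2}$. Let $q^*$ be the largest $q$ for which some $(\lambda,\tau)$ gives $\mathcal R\le An^{-2s/(2s+1)}$ and makes every set of $q$ queries $(\epsilon,\delta)$-private. For large $n$,*
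$$q^*\asymp\frac{m}{n^{1/(2s+1)}}\Big(\frac{n}{m\log n}\Big)^{2/(4s-1)},$$
*where the constants may also depend on $\epsilon$ and $A$.*

For the smallest sketch, the budget is $n^{4/9}$ for linear splines and $n^{8/35}$ for cubic splines, up to logarithmic factors.

**Corollary 8 (Releasing the Whole Fit).** *Suppose Assumption 1 holds, and let $n_*=n\epsilon/\sqrt{\log(1/\delta)}$. For all admissible parameters that make $Q=\mathcal X$ $(\epsilon,\delta)$-private,*
$$\mathcal R\gtrsim n_*^{-2p/(3p+1)} .$$
*This order is attained with $m=\lceil n_*^{2/(3p+1)}\rceil$, whenever that value is admissible.*

This exponent is smaller than both $2/3$ and the non-private exponent $p/(p+1)$, for every $p>1$.

### 3.2 Perturbation Mechanism

The following picture is not used in the proofs. Suppose $m=M$. The sketching error is concentrated near frequency $M$, with relative amplitude about $\min\{(j/M)^{2s},(M/j)^{2s}\}$ at frequency $j$. A change of one label affects all frequencies below $M$ about equally, so the low frequencies are poorly protected.

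A smooth average of $\hat f$ over a window of length $L/M$ improves the signal-to-noise ratio by $L^{2s-1/2}$. Computing this average accurately enough requires queries with spacing $1/(ML)$. Hence $q=L^2$, and the gain is $q^{s-1/4}$.

To show that no query set does better, we split the effect of a label into two parts. One part moves the fit by a spline that vanishes on $Q$, and a shift of the intercept $z$ absorbs it. The other is absorbed by a shear of $Z$. These parts give the two terms of $F_i$.

### 3.3 Error Analysis

**Lemma 9 (Shear).** *Suppose Assumption 1 holds and the parameters are admissible. If $h,\Delta\in V$ and $\|\Delta\|\le c\,\sigma\gamma\epsilon/\sqrt{\log(1/\delta)}$, then $\hat\beta(h)$ and $\hat\beta(h+\Delta)$ are $(\epsilon/2,\delta/3)$-close.*

**Lemma 10 (Attack).** *Suppose Assumption 1 holds, $x_i\in Q$ and $\Psi_i(Q)>0$. There are a deterministic $u\in\operatorname{span}\{k_x:x\in Q\}$ and a number $\nu>0$ such that, with high probability,*
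$$\|(I-\Pi)^*u\|\lesssim\nu,\qquad\langle u,Bk_{x_i}\rangle\gtrsim\nu\,\Psi_i(Q).$$

**Lemma 11 (Extremal Problem).** *Suppose Assumption 2 holds and $mL\eta_0\le c$. For every $i$ and every $Q$ with $|Q|\le q$,*
$$\Psi_i(Q)\lesssim m^{p-1/2}M\,G(q).$$
*The reverse inequality holds for some $i$ and some $Q\ni x_i$ with $|Q|\le q$.*

### 3.4 Comments

[Ma24, Section 2.4.1] remarks that a vanishing privacy parameter requires giving up utility. In the setting of Theorem 6, this is true for $\tau=1$. At $M\asymp n^{1/(2s+1)}$ we then have $M/(nR)=Mm^{2s}/n\gtrsim1$, even for one query. It is false for a tuned intercept. With $R=M^{-s}$, the risk remains optimal and
$$\epsilon_1\asymp n^{-s/(2s+1)}\sqrt{\log(1/\delta)}.$$

This guarantee does not compose across predictions from one fit. For $m\asymp M$ and $s\ge2$, the ratio $\epsilon_q/(q\epsilon_1)$ grows like $q^{s-5/4}$ until saturation.

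Our lower bounds also apply when a whole record may be replaced. The upper bounds cannot be extended in that way once $q>2s$.

**Proposition 12 (Covariates Are Exposed).** *Under Assumption 2, for each $i$ and $y$ there are $2s+1$ queries and an arbitrarily small displacement of $x_i$ for which the two output laws are mutually singular.*

## 4 Discussion

Our results concern the squared loss, in-sample risk and non-adaptive queries. Theorems 3 and 5 and Corollary 8 hold on any domain. Theorem 6 uses compactly supported splines and is proved only in dimension one. We do not know the worst-case value of $\Psi_i(Q)$ in higher dimensions, or whether adaptive queries can exceed $G(q)$.

## 5 Proofs

The technical lemmas are proved in Appendix A.

### 5.1 Utility Proofs Related to Section 2

#### 5.1.1 Technical Lemmas

Since $\langle v,Dv\rangle=\min_\alpha\|H^{1/2}(v-Z\alpha)\|^2=\|H^{1/2}(I-\Pi)v\|^2$, we always have $0\preceq D\preceq H$.

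**Lemma 13.** *Suppose Assumption 1 holds, and fix $v,v'\in V$. With high probability:*

*(a) $\|D\|\lesssim\gamma$ and $\operatorname{tr}D\lesssim m\gamma$.*

*(b) $\|Z^*v\|\lesssim\sqrt m\|v\|$, $\|\Pi^*v\|\lesssim\|v\|$, and $|\langle v,Bv'\rangle|\lesssim\|v\|\|v'\|/\gamma$.*

*(c) $\langle v,Bv\rangle\gtrsim\langle v,(H+\gamma)^{-1}v\rangle$.*

#### 5.1.2 Proof of the Main Result

*Proof of Theorem 3.* Let $K_\lambda=K(K+\lambda)^{-1}$. Then $W=K_\lambda^{1/2}(H^{1/2}BH^{1/2})K_\lambda^{1/2}$, and the middle factor is an orthogonal projection of rank $m$. Hence
$$0\preceq W\preceq I,\qquad \operatorname{tr}W\le\min\{m,\operatorname{tr}K_\lambda\}\le\min\{m,CM\}. \tag{4}$$

*Term A.* On the design, $f^*=K\beta^*$ with $\langle\beta^*,K\beta^*\rangle\le1$. Let $\beta_1$ be the projection of $\beta^*$ on the first $m$ eigenvectors, so that $\|\beta_1\|^2\le1/\mu_m$. The vector $BKf^*$ minimizes
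$$J(\beta)=\|K\beta-f^*\|^2+\lambda\langle\beta,K\beta\rangle$$
over $\operatorname{col}(Z)$. With high probability, therefore,
$$\|(I-W)f^*\|^2\le J(\Pi\beta_1)\le2J(\beta_1)+2\langle\beta_1,D\beta_1\rangle\lesssim\mu_{m+1}+\lambda+\gamma/\mu_m\lesssim M^{-p}.$$
The left side is always at most 1, so $\mathbf A\lesssim M^{-p}$.

By (4), some $j\le2\lceil\min\{m,CM\}\rceil$ has $\mathbb E\langle\varphi_j,W\varphi_j\rangle\le1/2$. Taking $f^*=(C_0\mu_j)^{-1/2}K\varphi_j$ gives $\mathbf A\gtrsim\mu_j\gtrsim M^{-p}$.

*Term B.* We have $\mathbf B\le\mathbb E\operatorname{tr}(W^2)/n\lesssim M/n$. The first inequality is an equality for Rademacher labels. For each $j\le M$, Lemma 13(c) gives, with high probability,
$$\langle\varphi_j,W\varphi_j\rangle\gtrsim\frac{\mu_j^2}{\mu_j^2+\lambda\mu_j+\gamma}\gtrsim1.$$
Thus $\mathbb E\operatorname{tr}(W^2)\gtrsim M$.

*Term C.* Since $K\Pi$ has rank at most $m$,
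$$\|K(I-\Pi)\|_F^2\ge\sum_{j>m}\mu_j^2\gtrsim m^{1-2p}.$$
Since $K^2\preceq H$ and $K(I-\Pi)=(K+\lambda)^{-1}D$,
$$\|K(I-\Pi)\|_F^2\le\min\{\operatorname{tr}D,\ \lambda^{-2}\|D\|\operatorname{tr}D\}.$$
With high probability this is $O(m^{1-2p})$, by the first bound if $M=m$ and by the second otherwise. It is always at most $\operatorname{tr}H\lesssim1$. Hence $\mathbf C\asymp\sigma^2m^{1-2p}=R^2$. ∎

### 5.2 Privacy Proofs Related to Section 3

#### 5.2.1 Technical Lemmas

Fix $h\in V$. Write $\beta=\hat\beta(h)=\sigma z+Z\alpha$ and $a=H\beta-h$. The optimality condition is $Z^*a=0$.

**Lemma 14 (Density).** *On $\{a\ne0\}$, the triple $(\alpha,\beta,Z)$ has density*
$$\mathsf p_h=\mathrm{const}\cdot\|a\|^{-m}\det(Z^*HZ)\exp\big(-\tfrac12\|Z\|_F^2-\tfrac12\|z\|^2\big),\qquad z=\frac{\beta-Z\alpha}{\sigma}.$$
*The reference measure is $d\alpha\,d\beta\,dZ$, where $dZ$ is Lebesgue measure on $(a^\perp)^m$. The constant does not depend on $h$.*

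**Lemma 15.** *Under Assumption 1, for each fixed $h$, with high probability,*
$$\|a\|\gtrsim\gamma\sqrt m\,(\sigma+\|\alpha\|),\qquad|\langle a,z\rangle|\lesssim\sqrt m\,\|a\|.$$

The remaining lemmas use Assumption 2, with $p=2s$. Let $\mathcal P$ be the polynomials of degree less than $p$, and put $\|g\|_I^2=\int_Ig^2\,dP_n$. Cells of a partition are closed on the left and open on the right, except that the point 1 belongs to the cell ending there. The *jet* of $g$ at $x$ is $(g^{(j)}(x-))_{j<p}$, with right limits used at 0.

**Lemma 16 (Splines).** *There is a constant $C_1$ such that the following hold for every interval $I\subseteq[0,1]$ of length $\eta\ge C_1\eta_0$.*

*(a) We have $g=Kt$ if and only if $(-1)^sg^{(p)}=t\,dP_n$ as distributions and the jets of $g$ at 0 and at 1 each lie in a certain fixed linear subspace.*

*(b) Every $g\in\mathcal H$ satisfies $\sup_I|g|\lesssim\eta^{-1/2}\|g\|_I+\eta^{s-1/2}\|g\|_{\mathcal H}$.*

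*(c) If $g=Kt$, then $\eta^j\sup_I|g^{(j)}|\lesssim\sup_I|g|+\eta^{p-1/2}\|t\|_I$ for $j<p$. If $g$ also vanishes at $p$ points of $I$ with spacing $\eta/p$, then $\|g\|_I\lesssim\eta^p\|t\|_I$.*

*(d) Prescribe jets at both ends of $I$, with $j$-th entries at most $A\eta^{-j}$ in absolute value. They are attained by a solution of $(-1)^sg^{(p)}=t\,dP_n$ on $I$ with $|t|\lesssim A\eta^{-p}$ and $|g|\lesssim A$.*

*(e) There is $t_I$, supported in $I$ with $|t_I|\lesssim\eta^{-p}$, such that $b_I=Kt_I$ vanishes outside the interior of $I$ and equals 1 at its midpoint. Moreover, $|b_I|\lesssim1$ and $\int b_I\,dP_n\gtrsim\eta$.*

*In addition, Assumption 1 holds with $N=\lfloor1/(C_1\eta_0)\rfloor$.*

**Lemma 17 (Equivalent Kernel).** *Suppose $m\eta_0\le c$. Let $t^\circ=(H+\gamma)^{-1}k_{x_i}$ and $E=Kt^\circ$. Then*
$$\|K(H+\gamma)^{-1}\|\le2M^p,\qquad\|t^\circ\|\lesssim\sqrt m\,M^p,\qquad\sup|E|\lesssim M,\qquad\|E\|_{\mathcal H}\lesssim M^{s+1/2}.$$
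*If $x_i\in[1/4,3/4]$, then also $E(x_i)\gtrsim M$.*

**Lemma 18 (Avoiding the Queries).** *Suppose $1\le L\le M$, $mL\eta_0\le c$ and $|Q|\le\omega L^2$. Put $\Lambda_L=m^pM^{1/2}L^{p-1/2}$. For every $j\le n$, there is a vector $t^{j}$ such that $b^{j}=Kt^{j}$ vanishes on $Q$ and*
$$\|t^{j}\|\lesssim\Lambda_L,\qquad\|K(d_j-b^{j})\|+\lambda\|b^{j}\|\lesssim\gamma\Lambda_L .$$

#### 5.2.2 Proofs Related to Section 3.3

*Proof of Lemma 9.* Put $\kappa=\|\Delta\|/(\sigma\gamma)$, which we may assume is positive. Let $\mathcal G$ be the event on which Lemma 15 holds and Lemma 13(b) holds for $v=\Delta$. Admissibility gives $\mathbb P(\mathcal G^c)\le\delta/6$. Define
$$\rho=\frac{\langle\Delta,a\rangle}{\|a\|^2},\qquad\rho'=\frac{\langle\Delta,\Pi a\rangle}{\|a\|^2},\qquad\zeta=\frac{\langle\Delta,Z\alpha\rangle}{\sigma\|a\|},\qquad\chi=\frac{\langle a,z\rangle}{\|a\|}.$$
On $\mathcal G$,
$$|\rho|+|\rho'|\lesssim\frac{\kappa}{\sqrt m},\qquad|\zeta|+\frac{\|Z^*\Delta\|}{\|a\|}\lesssim\kappa,\qquad|\chi|\lesssim\sqrt m. \tag{5}$$

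*(i) The shear.* Let $r\in\mathbb R$ satisfy $|r|\kappa\le c_1\sqrt m$, where $c_1$ is small enough that $|r\rho|,|r\rho'|\le1/4$ on $\mathcal G$. Keep $\alpha$ and $\beta$ fixed, and set
$$a_r=a-r\Delta,\qquad\theta=\frac r{1-r\rho},\qquad Z_r=Z+\theta\,\frac{a\,(Z^*\Delta)^\top}{\|a\|^2},\qquad z_r=z-\theta\zeta\frac a{\|a\|}.$$
Then $\beta=\sigma z_r+Z_r\alpha$ and $Z_r^*a_r=0$. These are the optimality conditions for $h+r\Delta$ and the sketch $(Z_r,z_r)$.

On each column, $Z\mapsto Z_r$ inverts the orthogonal projection from $a_r^\perp$ to $a^\perp$. Its Jacobian per column is therefore $\|a_r\|/(\|a\|(1-r\rho))$. Let $e^{\phi_r}$ be the total Jacobian times $\mathsf p_{h+r\Delta}(\alpha,\beta,Z_r)/\mathsf p_h(\alpha,\beta,Z)$. Changing variables gives, for every measurable $\mathcal T\subseteq V$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\hat\beta(h)\in\mathcal T\}\,e^{\phi_r}\big]\le\mathbb P\big(\hat\beta(h+r\Delta)\in\mathcal T\big). \tag{6}$$

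*(ii) The density ratio.* By Lemma 14 and $Z^*a=0$,
$$\phi_r=-m\log(1-r\rho)+\log\frac{\det(Z_r^*HZ_r)}{\det\Gamma}+\theta\zeta\chi-\frac{\theta^2}2\Big(\frac{\|Z^*\Delta\|^2}{\|a\|^2}+\zeta^2\Big).$$
Since $H\succeq HBH$, the determinant ratio is at least
$$\det(\Gamma^{-1}Z^*HZ_r)^2=(1+\theta\rho')^2.$$
We also have $-\log(1-r\rho)\ge r\rho$, $|\theta|\le2|r|$ and $|\theta-r|\le2r^2|\rho|$. Together with (5), these give
$$\phi_r\ge rX-C_2r^2\kappa^2\quad\text{on }\mathcal G,\qquad X=m\rho+2\rho'+\zeta\chi. \tag{7}$$

*(iii) The linear term.* Bounding the terms of $X$ separately would lose a factor $\sqrt m$. We instead apply (6) at a large negative value of $r$. Let $l=\log(6/\delta)$ and $r=-\sqrt l/\kappa$, which is allowed because $l\le2c_*m\le c_1^2m$. With $\mathcal T=V$, (6) and (7) give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-\sqrt l\,X/\kappa}\big]\le e^{C_2l}.$$
By Markov's inequality, $\mathbb P\big(\mathcal G\cap\{X<-(C_2+1)\kappa\sqrt l\}\big)\le\delta/6$.

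Outside an event of probability $\delta/3$, we thus have
$$\phi_1\ge-(C_2+1)\kappa\sqrt l-C_2\kappa^2\ge-\epsilon/2.$$
Applying (6) with $r=1$ proves one direction of closeness. Replacing $(h,\Delta)$ by $(h+\Delta,-\Delta)$ proves the other. ∎

*Proof of Lemma 10.* Write $\Delta=k_{x_i}$, $t^\circ=(H+\gamma)^{-1}\Delta$, $\Psi=\Psi_i(Q)$ and $U=\operatorname{span}\{k_x:x\in Q\}$. We apply Lemma 13 to a bounded number of deterministic vectors. Since $(I-\Pi)^*H=D$, for fixed $w$ and $v$ we have
$$\|(I-\Pi)^*(Hw+v)\|\lesssim\gamma\|w\|+\|v\|. \tag{8}$$

Let $t\in U^\perp$ attain $\Psi$, and put $w=\gamma^{-2}(\Delta-Ht)$. The first-order condition says that $u=Hw-t$ lies in $U$. In particular $\langle Hw,t\rangle=\|t\|^2$, so
$$\langle w,\Delta\rangle=\gamma^2\|w\|^2+\|t\|^2=\Psi^2.$$
By (8), $\|(I-\Pi)^*u\|\lesssim\Psi$. Using $\Delta=Ht^\circ+\gamma t^\circ$, (8) and Lemma 13(b),
$$\langle u,B\Delta\rangle=\Psi^2-\langle w,(I-\Pi)^*\Delta\rangle-\langle\Pi^*t,t^\circ\rangle-\gamma\langle t,Bt^\circ\rangle\ge\Psi^2-C_3\Psi\|t^\circ\|.$$
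If $\Psi\ge2C_3\|t^\circ\|$, this $u$ works with $\nu=\Psi$.

Otherwise take $u=\Delta$, which lies in $U$, and $\nu=\gamma\|t^\circ\|$. The first claim follows from (8). Lemma 13(c) gives $\langle\Delta,B\Delta\rangle\gtrsim\gamma\|t^\circ\|^2\gtrsim\nu\Psi$. ∎

*Proof of Lemma 11.* Write $\Delta=k_{x_i}$, and let $t^\circ,E$ be as in Lemma 17. The claimed order equals $\Lambda_L$ for $q\ge\omega$. For $q\le\omega$ it equals $\Lambda'=m^{p-1/2}M\sqrt q$.

*(i) Upper bound for $q\ge\omega$.* If $q\le mM$, use $t^{i}$ from Lemma 18 and the identity
$$\Delta-Ht^{i}=K(d_i-b^{i})-\lambda b^{i}.$$
If $q\ge mM$, use $t=0$, for which $F_i(0)\lesssim1/\gamma=\Lambda_M$.

*(ii) Upper bound for $q\le\omega$.* Divide $[0,1]$ into $m$ equal cells and mark those containing a query. By Lemmas 16(c) and 17,
$$|E^{(j)}|\lesssim m^j(M+m^{1-p}M^p)\lesssim m^jM\qquad(j<p).$$
Define $\psi=E$ on the marked cells. On each unmarked cell, define $\psi$ by Lemma 16(d). Prescribe the jet of $E$ at an endpoint shared with a marked cell, and the zero jet at any other endpoint. Take $\psi=0$ when both jets vanish.

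By Lemma 16(a), $\psi=Kt'$ for some $t'$. The function $\psi$ equals $E$ on $Q$, is supported on at most $3q$ cells, and is bounded by $CM$. Hence
$$\|\psi\|\lesssim M\sqrt{q/m},\qquad\int|\psi|\,dP_n\lesssim q/\omega,\qquad\|t^\circ\|+\|t'\|\lesssim\sqrt m\,M^p+Mm^p\sqrt{q/m}\lesssim\Lambda'.$$

Apply Lemma 18 with $L=1$, and set
$$t''=\frac1n\sum_j\psi(x_j)t^{j},\qquad t=t^\circ-t'+t''.$$
Then $Kt$ vanishes on $Q$, and $\|t''\|\lesssim(q/\omega)\Lambda_1\le\Lambda'$. Since $\psi=\frac1n\sum_j\psi(x_j)d_j$ in $V$,
$$\Delta-Ht=\gamma t^\circ+\lambda\psi+\frac1n\sum_j\psi(x_j)\big(K(d_j-b^{j})-\lambda b^{j}\big).$$
Each of the three terms has norm $O(\gamma\Lambda')$. Thus $F_i(t)\lesssim\Lambda'$.

For the lower bounds, fix a covariate $x_i\in[1/4,3/4]$ and include it in $Q$. Let $b=Kt$ vanish on $Q$, and write $F=F_i(t)$. Then
$$\|(H+\gamma)(t^\circ-t)\|=\|\Delta-Ht-\gamma t\|\le2\gamma F. \tag{9}$$

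*(iii) Lower bound for $q<2p$.* Here $G(q)\asymp1$. Take $Q=\{x_i\}$. By (9) and Lemma 17,
$$M\lesssim E(x_i)=\langle t^\circ-t,\Delta\rangle=\langle(H+\gamma)(t^\circ-t),t^\circ\rangle\lesssim m^{1/2-p}F.$$

*(iv) Lower bound for $2p\le q\le\omega$.* Let $J$ be an interval centered at $x_i$ and made of $\lfloor q/(2p)\rfloor$ cells of length $c_2/m$. Place $p$ equispaced queries in each cell. Since $|J|\le c_2/M$, Lemmas 16(b) and 17 give
$$M\lesssim|J|^{-1/2}\|E\|_J+c_2^{s-1/2}M.$$
For a small constant $c_2$, it follows that $\|E\|_J\gtrsim M\sqrt{q/m}$.

On the other hand, (9) and Lemma 17 give $\|E-b\|\le4m^{-p}F$. Lemma 16(c), summed over the cells, gives $\|b\|_J\lesssim m^{-p}F$. Hence $F\gtrsim\Lambda'$.

*(v) Lower bound for $q\ge\max\{2p,\omega\}$.* Here $\omega L^2=\min\{q,mM\}\ge2p$. Let $J$ be centered at $x_i$, with length $\ell=L/(2M)$. Divide it into $\lfloor\omega L^2/(2p)\rfloor$ equal cells, and place $p$ equispaced queries in each. The cells have length of order $1/(mL)$, so $\|b\|_J\lesssim(mL)^{-p}F$.

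Take $t_J$ and $b_J$ from Lemma 16(e). Both are supported in $J$, and $\lambda\lesssim\ell^p$. Therefore
$$1=\langle t_J,\Delta\rangle=\langle t_J,\Delta-Ht\rangle+\langle b_J+\lambda t_J,b\rangle\lesssim\ell^{1/2}\big(\gamma\ell^{-p}+(mL)^{-p}\big)F.$$
Since $\gamma\ell^{-p}\asymp(mL)^{-p}$, we obtain $F\gtrsim\ell^{-1/2}(mL)^p\asymp\Lambda_L$. ∎

#### 5.2.3 Proofs of the Main Results

*Proof of Theorem 5.* (1) Changing label $i$ adds $\upsilon k_{x_i}$ to $h$, where $|\upsilon|\le2/n$. Let $t$ attain $\Psi_i(Q)$. By (2), replacing $(h,z)$ with $(h+\upsilon Ht,\ z+\upsilon t/\sigma)$ adds $\upsilon t$ to $\hat\beta$. This leaves the predictions on $Q$ unchanged.

A standard Gaussian vector and its shift by $v$ are $(\epsilon',\delta')$-close if $\epsilon'<1$ and $\|v\|<\epsilon'/\sqrt{2\log(1.25/\delta')}$ [DR14, Theorem A.1]. Hence the predictions under $h$ and $h+\upsilon Ht$ are $(\epsilon/2,\delta/3)$-close.

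The remaining change $\upsilon(k_{x_i}-Ht)$ has norm at most $2\gamma\Psi_i(Q)/n$, so Lemma 9 applies to it. Chaining the two comparisons gives parameters $\epsilon$ and $(1+e^{1/2})\delta/3\le\delta$.

(2) We may assume $\Psi_i(Q)>0$. Take $u$ from Lemma 10. The statistic $\langle u,\hat\beta\rangle$ is a linear combination of released predictions. Call it $Y$ under $y=0$ and $Y'$ under $y=e_i$, using the same sketch.

Given $Z$, the variable $Y$ is a centered Gaussian with standard deviation $\sigma\|(I-\Pi)^*u\|$, and $Y'-Y=\langle u,Bk_{x_i}\rangle/n$. Outside a $Z$-event of probability $\delta$, the standard deviation is at most $v$ and the shift is at least $\mu$. Here $\mu,v$ are deterministic and $\mu/v\gtrsim\Psi_i(Q)/(n\sigma)$. For every real $x$, privacy gives
$$\mathbb P(Y\ge x)\le\mathbb P(Y'\ge x+\mu)+\delta\le e^\epsilon\,\mathbb P(Y\ge x+\mu)+2\delta.$$
Iterate $j=\lceil(v/\mu)\sqrt{2\log(1/\delta)}\rceil$ times, starting from $x=0$. Since $\mathbb P(Y\ge j\mu)\le2\delta$,
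$$\tfrac12\le e^{j\epsilon}(2\delta+2\delta/\epsilon).$$
Thus $e^{j\epsilon}\ge\epsilon/(8\delta)\ge\delta^{-1/2}\ge8$. In particular $j\ge2$, so $j\le2(v/\mu)\sqrt{2\log(1/\delta)}$. It follows that $\epsilon\gtrsim(\mu/v)\sqrt{\log(1/\delta)}$. ∎

*Proof of Theorem 6.* Combine Theorem 5, Lemma 11 and $\sigma=Rm^{p-1/2}$. ∎

*Proof of Corollary 7.* By Theorem 3, the risk constraint forces $M\asymp n^{1/(2s+1)}$ and $R\lesssim M^{-s}$. It also permits $M=n^{1/(2s+1)}$ and $R=M^{-s}$. For $\omega\le q\le mM$, therefore,
$$\epsilon_q\gtrsim(L/L_*)^{(4s-1)/2},\qquad L_*=\Big(\frac n{m\log n}\Big)^{1/(4s-1)},$$
and the two sides have the same order for the permitted choice.

We have $L_*\to\infty$, $L_*/M\to0$ and $mL_*\eta_0=O(L_*^{2-4s})\to0$. So Theorem 6 applies when $L\asymp L_*$ and $n$ is large. It gives privacy when $L$ is a small multiple of $L_*$, and rules privacy out at a large multiple. Adding queries cannot restore privacy. Hence $q^*\asymp\omega L_*^2$. ∎

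*Proof of Corollary 8.* If $Kt=0$ on $\mathcal X$, then $Ht=0$. Thus $\Psi_i(\mathcal X)=\|k_{x_i}\|/\gamma$. The kernel is bounded and $\frac1n\sum_i\|k_{x_i}\|^2=\operatorname{tr}K^2\gtrsim1$, so $\max_i\|k_{x_i}\|\asymp1$.

By Theorem 5, privacy requires $R\ge c\sqrt m\,M^p/n_*$, and it holds if $R\ge C\sqrt m\,M^p/n_*$. Since $m\ge M$, Theorem 3 gives
$$\mathcal R\gtrsim M^{-p}+M^{2p+1}/n_*^2\ge n_*^{-2p/(3p+1)}.$$
For the stated $m$, take $\lambda=m^{-p}$ and $R=Cm^{p+1/2}/n_*$. Then $R^2\asymp m^{-p}$ and $m/n\lesssim m^{-p}$, which proves attainability. ∎

*Proof of Proposition 12.* Choose $p+1$ queries whose convex hull is arbitrarily short, contains $x_i$ in its interior, and contains no other covariate. On this hull, $\hat f$ is a polynomial in $\mathcal P$ plus a nonzero constant times $\hat\beta_i(x-x_i)_+^{p-1}$. Its divided difference of order $p$ is a nonzero multiple of $\hat\beta_i$, because a B-spline is positive inside its support.

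Given $Z$, the coordinate $\hat\beta_i$ is Gaussian. It is degenerate only if $H^{-1}d_i\in\operatorname{col}(Z)$, which has probability zero. The divided difference is therefore almost surely nonzero. After $x_i$ is moved just outside the hull, it is identically zero. ∎

## A Technical Proofs

### A.1 Proofs of Results in Section 5.1.1

Let $\Xi$ be a standard Gaussian $j\times l$ matrix and $T$ a fixed matrix. Each of the following holds with probability at least $1-e^{-x^2/2}$:
$$s_{\min}(\Xi)\ge|\sqrt j-\sqrt l|-x,\qquad\|T\Xi\|\le\|T\|_F+(\sqrt l+x)\|T\|. \tag{10}$$
Here $s_{\min}$ is the $\min\{j,l\}$-th singular value. See [DS01, Theorem II.13] and [HMT11, Propositions 10.1 and 10.3].

*Proof of Lemma 13.* Let $P$ project on the first $\lfloor m/4\rfloor$ eigenvectors, and put $T=H^{1/2}(I-P)$. By Assumption 1, $\|T\|^2\lesssim\gamma$ and $\|T\|_F^2\lesssim m\gamma$. Also, the first $8m$ eigenvalues of $H$ are at least $c\gamma$. By (10), with high probability,
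$$\Gamma\succeq c\,m\gamma I,\qquad\|TZ\|\lesssim\sqrt{m\gamma},\qquad\|Z^*v\|\lesssim\sqrt m\|v\|,$$
and likewise for $v'$. Moreover, $\Theta=(PZ)^+P$ satisfies $PZ\Theta=P$ and $\|\Theta\|\lesssim m^{-1/2}$.

(a) The operator $H^{1/2}(I-Z\Theta)=T-TZ\Theta$ has norm $O(\sqrt\gamma)$ and Frobenius norm $O(\sqrt{m\gamma})$. The claim follows from $D\preceq(I-Z\Theta)^*H(I-Z\Theta)$.

(b) We have
$$\|\Gamma^{-1}Z^*H-\Theta\|=\|\Gamma^{-1}Z^*H(I-Z\Theta)\|\lesssim\|\Gamma^{-1}\|^{1/2}\sqrt\gamma\lesssim m^{-1/2}.$$
Hence $\Pi^*v=(\Gamma^{-1}Z^*H)^*Z^*v$ has norm $O(\|v\|)$. The last claim follows from $|\langle v,Bv'\rangle|\le\|\Gamma^{-1}\|\|Z^*v\|\|Z^*v'\|$.

(c) Let $t=(H+\gamma)^{-1}v$, and let $P'$ project on the span of $v$ and the range of $P$. By (10), with high probability there is $\alpha$ with $P'Z\alpha=P't$ and $\|\alpha\|\lesssim\|t\|/\sqrt m$. Then $\langle v,Z\alpha\rangle=\langle v,t\rangle$, and
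$$\alpha^\top\Gamma\alpha=\|H^{1/2}Pt\|^2+\|TZ\alpha\|^2\lesssim\langle t,(H+\gamma)t\rangle=\langle v,t\rangle.$$
The Cauchy–Schwarz inequality $\langle v,Z\alpha\rangle^2\le\langle v,Bv\rangle\,\alpha^\top\Gamma\alpha$ completes the proof. ∎

### A.2 Proofs of Results in Section 5.2.1

*Proof of Lemma 14.* Let $g(z,Z)$ be continuous, with compact support in the open set where $\Gamma\succ0$ and $H\hat\beta(h)\ne h$. Let $\vartheta_\eta$ be a compactly supported approximate identity on $\mathbb R^m$. The map $\alpha\mapsto Z^*(H(\sigma z+Z\alpha)-h)$ is affine with linear part $\Gamma$. Hence
$$\int g\,dz\,dZ=\int g\;\vartheta_\eta\big(Z^*(H(\sigma z+Z\alpha)-h)\big)\det\Gamma\;d\alpha\,dz\,dZ.$$
Substitute $\beta=\sigma z+Z\alpha$ for $z$, which contributes $\sigma^{-n}$. The argument of $\vartheta_\eta$ becomes $Z^*a$, with $a=H\beta-h$.

For small $\eta$, the integrand is supported in a fixed compact set on which $a\ne0$. For fixed $(\alpha,\beta)$, integrate the components of the $m$ columns of $Z$ along $a$, and let $\eta\to0$. This restricts $Z$ to $(a^\perp)^m$ and contributes $\|a\|^{-m}$. Including the Gaussian density of $(z,Z)$ in $g$ gives the formula. ∎

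*Proof of Lemma 15.* Let $P_1$ project on the first $8m$ eigenvectors, and choose $v$ in its range with $Hv=P_1h$. Let $P_2$ project on the part of that range orthogonal to $v$. Then
$$\|a\|\ge\|H(P_1\beta-v)\|\gtrsim\gamma\|P_2\beta\|=\gamma\|P_2(Z\alpha+\sigma z)\|.$$
The projection $P_2$ is deterministic and has rank at least $8m-1$. By (10), $s_{\min}(P_2[Z,z])\gtrsim\sqrt m$ with high probability. This proves the first claim.

By (2), $a=a_0+\sigma Dz$, where $a_0=(HB-I)h$ depends only on $Z$. Condition on $Z$ and use Lemma 13(a) and (10). With high probability,
$$\|D^{1/2}z\|^2\lesssim m\gamma,\qquad|\langle a_0,z\rangle|\le\sqrt m\|a_0\|.$$
It follows that $\sigma\|Dz\|\lesssim\sigma\gamma\sqrt m\lesssim\|a\|$, and hence $\|a_0\|\lesssim\|a\|$. Therefore $|\langle a,z\rangle|\lesssim\sqrt m\|a\|+\sigma m\gamma\lesssim\sqrt m\|a\|$. ∎

*Proof of Lemma 16.* By Markov's inequality for polynomials, each $\pi\in\mathcal P$ satisfies $|\pi|\ge\frac12\sup_I|\pi|$ on a subinterval of length $c\eta$. For $\eta\ge C\eta_0$, this gives
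$$\|\pi\|_I^2\asymp\eta\,\sup_I\pi^2. \tag{11}$$

(a) The identity $g=Kt$ means that $\langle g,f\rangle_{\mathcal H}=\int ft\,dP_n$ for every $f\in\mathcal H$. Integrating by parts $s$ times shows that this is equivalent to the stated equation together with
$$g^{(p-1-j)}(1)=0,\qquad g^{(j)}(0)=(-1)^{s-1-j}g^{(p-1-j)}(0)\qquad(j<s).$$

(b) On $I$, the function $g$ is within $\eta^{s-1/2}\|g\|_{\mathcal H}$ of a Taylor polynomial of degree $s-1$. Apply (11) to that polynomial.

(c) On $I=[x_-,x_+)$, the solutions of the differential equation are
$$g(x)=\pi(x)+(-1)^s\int_{[x_-,x)}\frac{(x-x')^{p-1}}{(p-1)!}\,t(x')\,dP_n(x'), \tag{12}$$
where $\pi\in\mathcal P$ has the jet of $g$ at $x_-$. The $j$-th derivative of the integral is $O(\eta^{p-j-1/2}\|t\|_I)$. Markov's inequality for $\pi$ gives the first claim. If $g$ has the stated zeros, Lagrange interpolation gives $\sup_I|\pi|\lesssim\eta^{p-1/2}\|t\|_I$, which gives the second.

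(d) By (12), the two jets prescribe the moments $\int_I((x_+-x)/\eta)^l\,t\,dP_n$ for $l<p$, at values of size $O(A\eta^{1-p})$. By (11), the Gram matrix of these monomials has all eigenvalues of order $\eta$. So some $t\in\mathcal P$ with $|t|\lesssim A\eta^{-p}$ has the prescribed moments. Then (12) gives $|g|\lesssim A$.

(e) On the first subinterval of length $\theta\eta$, use (d) to pass from the zero jet to the jet of the constant 1. Stay equal to 1, and return to the zero jet on the last subinterval of length $\theta\eta$. Extend by zero and apply (a). The result is bounded by a constant independent of $\theta$. Its integral is at least $(1-2\theta)\eta/C_0-C\theta\eta$. Fix $\theta$ small, and then $C_1$ large.

It remains to verify Assumption 1. The kernel is bounded by the Sobolev embedding, and the $\mu_j$ are the min–max values of $\|g\|^2/\|g\|_{\mathcal H}^2$.

For the upper bound, cut $[0,1]$ at the multiples of $1/j$ and at the $j$-quantiles of $P_n$. This gives at most $2j$ intervals, each with length and interior mass at most $1/j$. If $g,\dots,g^{(s-1)}$ vanish at all left endpoints, Taylor's formula gives $\|g\|^2\le j^{-p}\|g\|_{\mathcal H}^2$. Thus $\mu_{2sj+1}\le j^{-p}$.

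For the lower bound, let $j\le N$ and take the functions $b_I$ on $j$ equal cells. They are orthogonal in both inner products. They satisfy $\|b_I\|^2\gtrsim1/j$ and $\|b_I\|_{\mathcal H}^2=\langle t_I,b_I\rangle\lesssim j^{p-1}$. Thus $\mu_j\gtrsim j^{-p}$. ∎

*Proof of Lemma 17.* Checking the cases $\lambda=M^{-p}$ and $M=m$ separately gives
$$H+\gamma\succeq\tfrac12M^{-p}(K+m^{-p}). \tag{13}$$
All these operators commute, so the first claim follows. For $1\le l\le m$, Lemma 16(b) gives
$$\sup g^2\lesssim l\,\big(\|g\|^2+l^{-p}\|g\|_{\mathcal H}^2\big). \tag{14}$$

Take $l=m$ and $g=K(K+m^{-p})^{-1}d_i$. The bracket in (14) equals $g(x_i)$, so $g(x_i)\lesssim m$. By (13),
$$\|t^\circ\|^2\le4M^{2p}\|g\|^2\le4M^{2p}g(x_i)\lesssim mM^{2p}.$$

Next, $E(x_i)=\langle t^\circ,(H+\gamma)t^\circ\rangle$. By (13), $\|E\|^2+M^{-p}\|E\|_{\mathcal H}^2\le3E(x_i)$. Now (14) with $l=M$ gives $\sup E^2\lesssim ME(x_i)$. Both upper bounds on $E$ follow.

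Finally, let $I$ be centered at $x_i$, with length $1/(2M)$. By Cauchy–Schwarz and Lemma 16(e),
$$1=\langle t_I,k_{x_i}\rangle^2\le E(x_i)\big(\|b_I\|^2+\lambda\langle t_I,b_I\rangle+\gamma\|t_I\|^2\big)\lesssim E(x_i)/M.\qquad∎$$

*Proof of Lemma 18.* Choose an interval $J\subseteq[0,1]$ of length $\ell=L/M$ containing $x_j$. Divide it into $\lceil A\omega L^2\rceil$ equal cells of length $\eta$, where $A$ is a large constant. Call a cell *free* if its interior contains no query. At least half of the cells are free. Let $x_I$ be the midpoint of $I$, and define on $\mathcal P$ the bilinear form
$$\mathcal B(\pi,\pi')=\sum_{I\text{ free}}\pi(x_I)\int b_I\pi'\,dP_n.$$
By Lemma 16(e) and Markov's inequality for polynomials,
$$\mathcal B(\pi,\pi)\ge c\eta\sum_{I\text{ free}}\pi(x_I)^2-C\eta\sup_J\pi^2.$$

For $\pi\ne0$ and a small constant $c'$, the set $\{x\in J:|\pi(x)|\le c'\sup_J|\pi|\}$ has length at most $\ell/8$, by the Remez inequality. It consists of at most $2p$ intervals. For large $A$, it therefore contains at most a quarter of the midpoints. Since $\eta\le\ell/A$, we can fix $A$ so that
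$$\mathcal B(\pi,\pi)\gtrsim\ell\,\sup_J\pi^2.$$
Then $\eta\asymp1/(mL)$, and the hypothesis $mL\eta_0\le c$ makes the cells long enough for Lemma 16.

Consequently, some $\pi\in\mathcal P$ satisfies $\mathcal B(\pi,\pi')=\pi'(x_j)$ for all $\pi'\in\mathcal P$. Taking $\pi'=\pi$ shows that $\sup_J|\pi|\lesssim1/\ell$. Set
$$t^{j}=\sum_{I\text{ free}}\pi(x_I)\,t_I.$$
Then $b^{j}$ vanishes on $Q$, $\|b^{j}\|\lesssim\ell^{-1/2}$, and $\|t^{j}\|\lesssim\ell^{-1/2}\eta^{-p}\asymp\Lambda_L$.

The measure $(d_j-b^{j})\,dP_n$ is supported in $J$, has total variation $O(1)$, and annihilates $\mathcal P$. Hence the function
$$x\longmapsto(-1)^s\int\frac{(x-x')_+^{p-1}}{(p-1)!}\,(d_j-b^{j})(x')\,dP_n(x')$$
vanishes outside $J$ and near 0 and 1, and it is $O(\ell^{p-1})$ on $J$. By Lemma 16(a), it equals $K(d_j-b^{j})$. Since $\lambda\le\ell^p$,
$$\|K(d_j-b^{j})\|+\lambda\|b^{j}\|\lesssim\ell^{p-1/2}=\gamma\Lambda_L.\qquad∎$$
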